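# The Price of Whitening or: No Square Root Adapts Faster than the Symmetric One

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-Adjusted Regression (DARE) adapts to a new domain by whitening its features. A covariance matrix has infinitely many square roots, and each rule for choosing one gives a different method. We ask which rule needs the fewest unlabeled samples, allowing every measurable rule and every estimator. For $n$ Gaussian samples in dimension $d$ with $1\ll d\ll n$, we prove that symmetric whitening is optimal, including the leading constant, near *every* spectrum with subexponential condition number. The optimal risk is asymptotic to $\frac1{nd}\sum_{i,j}\sigma_i^2/(\sigma_i+\sigma_j)^2$, where the $\sigma_i^2$ are the eigenvalues. We also determine the best worst-case risk of any rule, for all $n$ and $d$. Up to relative error $3/\sqrt n$, it is $d/2n$ when $d\le n$ and $1-n/2d$ when $d\ge n$. Finally, the analysis gives an expected excess risk of order $d/n$ for just-in-time adaptation with DARE, at any condition number.

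## 1 Introduction

A simple response to distribution shift is to standardize each domain separately and share one predictor among them. Rosenfeld, Ravikumar and Risteski (2022) developed this idea into DARE. They model each domain as a linear transformation of common latents, and invert the transformation by whitening. Since whitening uses no labels, it can be postponed until a test batch arrives. They call this *just-in-time unsupervised domain adaptation* (JIT-UDA), and bound its excess risk by $O(d^2\lambda_{\max}/(n\lambda_{\min}^3))$.

Whitening, however, determines the latents only up to rotation. Within one domain this is harmless, since a linear predictor absorbs the rotation. A predictor that is *transferred* needs the rotation to be reproducible from a fresh sample. The familiar choices differ greatly in this respect: in the experiments of Huang et al. (2020), symmetric (ZCA) whitening is the most stable, followed by Cholesky and, far behind, PCA. But these are only three members of an infinite-dimensional family. Could a rule designed for stability do better?

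We show that it cannot. **In high dimension, with many more samples than features and unknown eigenvectors, no rule improves on symmetric whitening to leading order, even if it is tailored to the approximate spectrum of the test domain** (Theorem 4.3). Competing rules may be discontinuous and may depend on $n$, and competing estimators need not whiten anything.

Symmetric whitening has risk about $d/4n$ on isotropic features and about twice that on widely spread spectra. One might hope to remove this factor of two with a better square root. **In fact every rule pays $d/2n$ somewhere** (Theorem 4.4). This second result holds in every dimension, and it also identifies the optimal risk when features outnumber samples.

## 2 A Model of Just-in-Time Whitening

We use the centered Gaussian case of the DARE model:
$$x=A_e\,\epsilon,\qquad \epsilon\sim\mathcal N(0,I_d),\qquad y=\beta^\top\epsilon+\eta,$$
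where $\eta$ is independent centered noise. Unlabeled data reveal only $\Sigma_e=A_eA_e^\top$. The latents are therefore identifiable exactly when the model allows at most one transformation per covariance.

**Definition 2.1.** A *rule* is a measurable map $A$ from positive definite matrices to $\mathbb R^{d\times d}$ with $A(\Sigma)A(\Sigma)^\top=\Sigma$. Let $X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,\Sigma)$ rows, so that its latents are $Z=XA(\Sigma)^{-\top}$. The *risk* of an estimator $\hat Z=\hat Z(X)$ is
$$\mathcal R_A(\hat Z;\Sigma)=\frac1{nd}\,\mathbb E\|\hat Z-Z\|_F^2 .$$

The zero estimator has risk $1$. We write $\mathcal R_{\rm DARE}(\Sigma)$ for the risk of $X\hat\Sigma^{-1/2}$ under the symmetric rule $A(\Sigma)=\Sigma^{1/2}$, where $\hat\Sigma=X^\top X/n$.

**Connection to prediction.** The risk equals the excess squared error of the predictions $\hat Z\beta$ on the batch, averaged over uniformly random unit vectors $\beta$. Conversely, let $\hat y(X,\beta)\in\mathbb R^n$ be any adaptation procedure that is told $\beta$ exactly. Project it orthogonally onto the linear functions of $\beta$. This gives predictions of the form $\hat Z(X)\beta$ and does not increase the average error. Our lower bounds thus apply to all such procedures. By leaving one row out at a time, they also apply to prediction at a fresh point after $n-1$ unlabeled samples.

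## 3 The Choice of Square Root Matters

Rosenfeld et al. make their model identifiable by taking $A_e=U_eS_e$, where $\Sigma_e=U_eS_e^2U_e^\top$ is the eigendecomposition. Their finite-sample argument instead uses perturbation theory for the symmetric root, which is why we attach the name DARE to that root. The two conventions are far from interchangeable.

**Example 3.1 (Principal axes cannot be learned uniformly).** Let $A(\Sigma)=US$, with ordered eigenvalues and any sign convention. For every $n$ and every estimator,
$$\sup_\Sigma\mathcal R_A(\hat Z;\Sigma)\ge 1-1/d .$$
To see this, take $\Sigma=O(I+t\,\mathrm{diag}(d,\dots,1))O^\top$ with $O$ Haar distributed, and note that $Z=X\Sigma^{-1/2}U$. We may assume that $\hat Z$ is bounded (Appendix A.1). As $t\to0$, the average risk is $\frac1{nd}\mathbb E\|\hat Z(G)-GU\|_F^2+o(1)$, with $G$ standard Gaussian and independent of $U$. The main term is at least $1-\|\mathbb EU\|_F^2/d$. Each column of $U$ has second moment $I/d$, so its mean has squared norm at most $1/d$.

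## 4 Theoretical Analysis

Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of $\Sigma$. The constant that governs our results is
$$\rho(\Sigma)=\frac1{d^2}\sum_{i,j}\frac{\sigma_i^2}{(\sigma_i+\sigma_j)^2}=\frac12-\frac1{d^2}\sum_{i,j}\frac{\sigma_i\sigma_j}{(\sigma_i+\sigma_j)^2}\in\Big[\frac14,\frac12\Big).$$
It equals $1/4$ at the identity. For a geometric spectrum with condition number $\kappa$, it is at least $1/2-1/d-4/\log\kappa$. Full proofs of the results below are in the appendices.

### 4.1 The Risk of DARE

**Proposition 4.1.** *Let $n\ge2d+2$, let $Z=X\Sigma^{-1/2}$, and let $\beta_j$ be the coordinates of $\beta$ in an eigenbasis of $\Sigma$. With $\nu=4/n+4(d+1)^2/n^2$,*
$$\frac1n\mathbb E\|(X\hat\Sigma^{-1/2}-Z)\beta\|^2\le\sum_j\beta_j^2\Big(\frac1n\sum_i\frac{\sigma_i^2}{(\sigma_i+\sigma_j)^2}+\nu\Big).$$
*In particular, $\mathcal R_{\rm DARE}(\Sigma)\le\rho(\Sigma)\,d/n+\nu$.*

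### 4.2 Optimality at Every Spectrum

Our central inequality shows that every rule incurs the same terms $\sigma_i^2/(\sigma_i+\sigma_j)^2$.

**Theorem 4.2 (Lower bound for a fixed spectrum).** *Let $\Lambda\succ0$ be diagonal, with distinct eigenvalues $\sigma_I^2$ of multiplicities $d_I$. Suppose $|\sigma_I^2-\sigma_J^2|\ge\gamma\max(\sigma_I^2,\sigma_J^2)$ for all $I\ne J$, where $\gamma>0$. If $O$ is Haar distributed, then for every rule and every estimator,*
$$\mathbb E_O\,\mathcal R_A(\hat Z;O\Lambda O^\top)\ge\frac1{d(n+2)}\sum_{I\ne J}(d_I-1)\,d_J\,\frac{\sigma_I^2}{(\sigma_I+\sigma_J)^2}-\frac{4d^2}{\gamma^2n^2}.$$

*Proof sketch.* An information inequality charges the estimator for how quickly its average linear behavior changes with $\Sigma$. A rule could try to lower this charge by turning its axes as one eigenspace rotates toward another. But the commutator of two such rotations is a rotation *inside* an eigenspace. This leaves $\Sigma$ unchanged, so neither the rule nor the estimator can respond to it. The resulting identity cancels all but a $1/d_I$ fraction of the possible gain.

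Rounding a general spectrum to a grid gives the main result.

**Theorem 4.3 (Symmetric whitening is optimal).** *Let $\Sigma_0$ have condition number $\kappa$, let $0<\varepsilon\le1$, and let $n\ge2d+2$. Let $\mathcal S$ be the set of covariances whose ordered eigenvalues are within a factor $e^\varepsilon$ of those of $\Sigma_0$. Put*
$$\delta=\varepsilon+\frac{1+\log\kappa}{\varepsilon^2d}+\frac d{\varepsilon^4n}.$$
*Then, for an absolute constant $C$,*
$$\frac dn\big(\rho(\Sigma_0)-C\delta\big)\le\inf_{A,\hat Z}\,\sup_{\Sigma\in\mathcal S}\mathcal R_A(\hat Z;\Sigma)\le\sup_{\Sigma\in\mathcal S}\mathcal R_{\rm DARE}(\Sigma)\le\frac dn\big(\rho(\Sigma_0)+C\delta\big).$$

If $d\to\infty$, $d=o(n)$ and $\log\kappa=o(d)$, we can let $\varepsilon\to0$ slowly enough that $\delta\to0$. All four quantities are then asymptotically equivalent.

*Remark.* Both kinds of uncertainty in $\mathcal S$ are needed. If $\varepsilon=0$ and $\Sigma_0=I$, there is nothing to estimate. If instead $\Sigma$ itself is known to be near $\Sigma_0$, one can apply the symmetric rule to $X\Sigma_0^{-1/2}$. Proposition 4.1 then gives the constant $\rho(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2})\approx1/4$.

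### 4.3 The Worst Case at Every Sample Size

We now remove all restrictions on $n$, $d$ and $\Sigma$. Define
$$V(n,d)=\inf_{A,\hat Z}\,\sup_{\Sigma\succ0}\mathcal R_A(\hat Z;\Sigma),\qquad \Phi=\begin{cases}d/(2n),&d\le n,\\ 1-n/(2d),&d\ge n.\end{cases}$$

**Theorem 4.4 (The price of whitening).** *For all $n,d\ge1$,*
$$\max\Big\{\Phi-\frac3{2n},\ \frac d{2n+2d+3}\Big\}\le V(n,d)\le\Phi .$$
*Consequently, $(1-3/\sqrt n)\,\Phi\le V(n,d)\le\Phi$.*

*Proof sketch.* The Cholesky rule gives the upper bound. For the first lower bound, generate each feature by a regression on its predecessors, with diffuse random coefficients. This hides $\min(k-1,n)$ of the $n$ directions of the $k$th residual. An arbitrary rule may correlate its axes with these hidden directions, but a divergence identity shows that together they are worth at most one visible direction. The second lower bound recovers the exact constant in small dimension through a sum of squares on the triangular group.

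In particular, when $n=d$ is large, the best rule leaves half the signal unexplained in the worst case.

### 4.4 Application to JIT-UDA

**Corollary 4.5.** *Suppose the source and target follow the symmetric rule. Fit $\hat\beta$ by least squares on $n_S$ whitened labeled source samples, and apply it to a whitened target batch of size $n_T$. If $n_S,n_T\ge2d+2$, the expected excess squared error on the batch is at most*
$$18\,d\,\|\beta\|^2\Big(\frac1{n_S}+\frac1{n_T}\Big)+\frac{2d\,\mathbb E\eta^2}{n_S}.$$

Compared with the bound of Rosenfeld et al., this is linear in $d$ and free of eigenvalues. Their bound is stated with high probability, at a fresh test point. The fresh-point error is at most four times the batch error whenever $Z_T^\top Z_T\succeq n_TI/4$, which fails with exponentially small probability once $n_T\ge16d$.

**A remark on scope.** We compare the sampling costs of rules, and make no claim about which rule describes real distribution shifts. The lower bounds average over the direction of $\beta$. Optimality at each individual spectrum remains open outside the regime of Theorem 4.3.

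## 5 Related Work

Eldar and Oppenheim (2003) and Kessy et al. (2018) single out symmetric whitening as the transformation that moves the data least. That is a population criterion and does not involve sampling error. Huang et al. (2018) identified the instability of PCA whitening that Example 3.1 quantifies. The closest work in spirit is Huang et al. (2020), who compare three rules empirically and conjecture that minimal displacement explains why ZCA is more stable than Cholesky. We know of no earlier sharp lower bound over all rules. Symmetric roots remain standard in covariance alignment, from Sun et al. (2016) to Khazem and Serouis (2026).

Decision theory has studied *fixed* estimands in depth. James and Stein (1961) used the triangular group for covariance estimation, and Eaton and Olkin (1987) found best equivariant estimators of the Cholesky factor. The upper bound in Theorem 4.4 is their construction, adapted to our loss. The Hunt–Stein theorem (see Kiefer, 1957) does not give our lower bounds, because a general rule is not equivariant. We borrow its averaging device, along with the information-inequality method of Hodges and Lehmann (1951). Our integrations by parts are of the kind used in Bochner's method in geometry.

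Relative perturbation bounds for polar factors and square roots (Li, 1997; Mathias, 1997) already show that conditioning need not affect such errors. The role of Proposition 4.1 is to supply the sharp constant.

## A Proofs of Main Results

### A.1 Notation

In all lower bounds we may assume that $\hat Z$ is bounded. Indeed, projecting it onto the Frobenius ball of radius $M$ increases $\|\hat Z-Z\|_F$ by at most $(\|Z\|_F-M)_+$. This tends to zero in $L^2$, uniformly in $\Sigma$ and $A$.

For invertible $T$, let $\mathbb E_T$ denote expectation under $\Sigma=(TT^\top)^{-1}$. Then $G=XT$ is standard Gaussian, and $Z=GQ$ for the orthogonal matrix $Q=T^{-1}A(\Sigma)^{-\top}$. Define
$$F(T)=\tfrac1n\,\mathbb E_T[G^\top\hat Z].$$
We write $f_i$ and $q_i$ for the rows of $F$ and $Q$. The only property of the rule that we use is $\|q_i\|=1$.

Let $E_{ij}$ be the matrix units, and put $D_Yh(T)=\frac{d}{dt}h(Te^{tY})|_{t=0}$, so that $[D_Y,D_{Y'}]=D_{[Y,Y']}$. Lemma B.1 provides matrices $\tau_{ij}=\tau_{ji}$, depending on $T$, such that
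$$D_YF+YF=\sum_{i,j}Y_{ij}\tau_{ij},\tag{1}$$
$$d\,\mathcal R_A(\hat Z;\Sigma)\ge\|F-Q\|_F^2+\frac{\mathcal E}{n+2},\qquad\mathcal E:=\frac12\sum_{i,j}\|\tau_{ij}\|_F^2.\tag{2}$$
The $l$th row of $\tau_{ij}$ is denoted $\tau_{ij,l}$.

### A.2 Proof of Proposition 4.1

Take $\Sigma$ diagonal. Invariance under sign changes of the coordinates makes $\mathbb E\hat\Sigma^{1/2}$ diagonal. Expanding the square, the left side of the claim is
$$\sum_j2\beta_j^2\big(1-\mathbb E(\hat\Sigma^{1/2})_{jj}/\sigma_j\big).\tag{3}$$
Fix $j$ and $t>0$. Let $z_j$ be column $j$ of $Z$, and let $X_-$ be $X$ without column $j$. By block inversion, $((\hat\Sigma+t^2I)^{-1})_{jj}=1/(t^2+\sigma_j^2\zeta)$, where
$$\zeta=z_j^\top Bz_j/n,\qquad B=I-X_-(X_-^\top X_-+nt^2I)^{-1}X_-^\top .$$
The matrix $B$ is independent of $z_j$. Concavity of $M\mapsto\operatorname{tr}M(M+t^2I)^{-1}$ gives
$$1-\mathbb E\zeta\le\frac1n\sum_i\frac{\sigma_i^2}{\sigma_i^2+t^2}.$$
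Also, $B$ lies between a projection of rank $n-d+1$ and the identity. Hence $n\zeta$ lies between a $\chi^2_{n-d+1}$ and a $\chi^2_n$ variable. The function $\varphi(u)=u+1/u-2$ is convex and nonnegative, and for $n-d+1\le m\le n$,
$$\mathbb E\varphi(\chi_m^2/n)=\frac2n+\frac{(n-m+2)^2}{n(m-2)}\le\frac\nu2 .$$
Therefore $\mathbb E\varphi(\zeta)\le\nu$. Since $1/\zeta-1=1-\zeta+\varphi(\zeta)$,
$$\mathbb E[1/\zeta]-1\le\frac1n\sum_i\frac{\sigma_i^2}{\sigma_i^2+t^2}+\nu.\tag{4}$$

Now use $M^{1/2}=\frac2\pi\int_0^\infty\big(I-t^2(M+t^2I)^{-1}\big)dt$ with $M=\hat\Sigma$. By convexity in $1/\zeta$, the $(j,j)$ entry of the integrand satisfies
$$\frac{\sigma_j^2}{t^2/\zeta+\sigma_j^2}\ge\frac{\sigma_j^2}{t^2+\sigma_j^2}-\frac{\sigma_j^2t^2}{(t^2+\sigma_j^2)^2}\Big(\frac1\zeta-1\Big).$$
Take expectations, insert (4), and integrate using
$$\frac2\pi\int_0^\infty\frac{a^2t^2\,dt}{(t^2+a^2)^2}=\frac a2,\qquad\frac2\pi\int_0^\infty\frac{a^2b^2t^2\,dt}{(t^2+a^2)^2(t^2+b^2)}=\frac{ab^2}{2(a+b)^2}.$$
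Substituting in (3) proves the first claim. Averaging over an orthonormal basis of vectors $\beta$ proves the second. ∎

### A.3 Proof of Theorem 4.2

We identify each eigenvalue label $I$ with its block of coordinates. Put $S=\Lambda^{1/2}$ and $T=OS^{-1}$, and regard $F$, $Q$ and $\tau$ as functions of $O$. In this proof, norms and inner products of rows are taken in $L^2$ of Haar measure.

For $i\ne k$, let $L_{ik}$ be the derivative along $O\mapsto Oe^{t(E_{ki}-E_{ik})}$. These operators are skew-adjoint, and $[L_{ik},L_{jk}]=L_{ij}$ for distinct $i,j,k$. Apply (1) with $Y=S(E_{ki}-E_{ik})S^{-1}$. Writing $r=\sigma_i/\sigma_k$, we obtain for $j\ne k$
$$L_{ik}f_j=\mathbf 1\{i=j\}\,rf_k-(r-r^{-1})\,\tau_{ik,j}.\tag{5}$$

**The commutator identity.** If $i\ne j$ lie in the same block, (5) gives $L_{ij}f_i=f_j$ and $L_{ij}f_j=-L_{ji}f_j=-f_i$. By skew-adjointness, $\|f_i\|$ has a common value $\psi_I$ on each block $I$.

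Fix a block $I$ of size $s$ and an index $k$ in another block $J$. For $i,j\in I$, set $H_{ij}=L_{ik}f_j$. When $i\ne j$, integration by parts gives
$$\langle H_{ii},H_{jj}\rangle-\langle H_{ji},H_{ij}\rangle=\langle[L_{ik},L_{jk}]f_i,f_j\rangle=\psi_I^2 .$$
When $i=j$, the left side is zero. Write $H_{ij}=\mathbf 1\{i=j\}h+N_{ij}$, where $h=\frac1s\sum_iH_{ii}$, so that $\sum_iN_{ii}=0$. Summing over $i,j\in I$ yields
$$s(s-1)\|h\|^2-\sum_{i,j}\langle N_{ji},N_{ij}\rangle=s(s-1)\psi_I^2 .$$
By Cauchy–Schwarz,
$$\sum_{i,j}\|N_{ij}\|^2\ge s(s-1)\big|\|h\|^2-\psi_I^2\big|\ge s(s-1)(\|h\|-\psi_I)^2 .$$
Combining this with (5), where now $r=\sigma_I/\sigma_J$,
$$\begin{aligned}(r-r^{-1})^2\sum_{i,j\in I}\|\tau_{ik,j}\|^2&=s\|h-rf_k\|^2+\sum_{i,j}\|N_{ij}\|^2\\&\ge s\big[(\|h\|-r\psi_J)^2+(s-1)(\|h\|-\psi_I)^2\big]\\&\ge(s-1)(r\psi_J-\psi_I)^2.\end{aligned}$$
The last step minimizes over the real number $\|h\|$.

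Now sum over $I$ and $k\notin I$. Each unordered pair $\{i,k\}$ occurs at most once with any given row index $j$. Hence
$$\mathbb E_O\,\mathcal E\ge\sum_{I\ne J}(d_I-1)d_J\Big(\frac{\sigma_I^2\psi_J-\sigma_I\sigma_J\psi_I}{\sigma_I^2-\sigma_J^2}\Big)^2.\tag{6}$$

**Accounting for bias.** Put $b_I=|\psi_I-1|$. By the gap assumption, the fraction in (6) is within $(b_I+b_J)/\gamma$ of $x_{IJ}:=\sigma_I/(\sigma_I+\sigma_J)\le1$. Its square is therefore at least $x_{IJ}^2-2(b_I+b_J)/\gamma$. Since $\|q_i\|=1$, we also have $\|f_i-q_i\|\ge b_I$ for $i\in I$. Averaging (2) gives
$$d\,\mathbb E_O\mathcal R_A\ge\frac1{n+2}\sum_{I\ne J}(d_I-1)d_Jx_{IJ}^2+\sum_Id_I\Big(b_I^2-\frac{4d}{\gamma n}b_I\Big).$$
Each bracket is at least $-4d^2/(\gamma n)^2$, and $\sum_Id_I=d$. ∎

### A.4 Proof of Theorem 4.3

The summand of $\rho$ is a 1-Lipschitz function of $\log(\sigma_i/\sigma_j)$, so $|\rho-\rho(\Sigma_0)|\le\varepsilon$ on $\mathcal S$. The upper bound thus follows from Proposition 4.1.

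For the lower bound, let $\lambda_i$ be the eigenvalues of $\Sigma_0$ and put $m=\lceil1/\varepsilon\rceil\le2/\varepsilon$. Define $\Lambda=\mathrm{diag}(\lambda_i')$ by
$$\log\lambda_i'=\varepsilon\Big\lfloor\frac{\log\lambda_i}\varepsilon\Big\rfloor+\frac\varepsilon m\,(i\bmod m).$$
Each logarithm moves by less than $\varepsilon$, and sorting preserves this, so every $O\Lambda O^\top$ lies in $\mathcal S$. The new spectrum has three properties:

- Distinct logarithms differ by at least $\varepsilon/m$, so we may take $\gamma=\varepsilon^2/4$.
- Each block lies in one residue class, so $d_I\le\varepsilon d+1$.
- The number of blocks is at most $K=4(1+\log\kappa)/\varepsilon^2$.

It follows that
$$\sum_{I\ne J}(d_I-1)d_Jx_{IJ}^2\ge d^2\rho(\Lambda)-\sum_Id_I^2-Kd\ge d^2\Big(\rho(\Sigma_0)-2\varepsilon-\frac{K+1}d\Big).$$
Apply Theorem 4.2. Its last term is at most $64d^2/(\varepsilon^4n^2)$, and replacing $n+2$ by $n$ costs at most $2d/n^2$. ∎

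### A.5 Proof of Theorem 4.4

Let $p=\min(n,d)$, and note that
$$\Phi=1-\frac1{nd}\sum_{k\le p}\big(n-k+\tfrac12\big).$$

**Upper bound.** Use the Cholesky rule, so that $X=ZR$ with $R$ upper triangular with positive diagonal. Then $X$ and $Z$ have the same Gram–Schmidt vectors $w_1,\dots,w_p$, and $\langle w_k,z_k\rangle\sim\chi_{n-k+1}$.

The mean $\mu_m=\mathbb E\chi_m$ satisfies $\mu_m^2\ge m-\frac12$. Indeed, $\mu_{m+2}=\mu_m(m+1)/m$ shows that $\mu_m^2/(m-\frac12)$ decreases along steps of two, and its limit is $1$.

Estimate $z_k$ by $(n-k+\frac12)^{1/2}w_k$ for $k\le p$, and by zero otherwise. The expected squared error is at most $n-(n-k+\frac12)$ in the first case and equals $n$ in the second. Summing gives $V\le\Phi$.

**First lower bound.** Fix $\varepsilon>0$. Generate the columns of $X$ by
$$x_k=X_{<k}\theta_k+\xi_k,\qquad\theta_k\sim\mathcal N(0,\ell_k^2I_{k-1}),\qquad\xi_k\sim\mathcal N(0,I_n),$$
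with all $\theta_k$ and $\xi_k$ independent. This defines a prior on $\Sigma$, under which $Z=GQ(\theta)$ with $G=(\xi_1,\dots,\xi_d)$. We will choose the scales $\ell_k$ in order.

Fix a column $\hat z$ of $\hat Z$. Let $\mathcal F_k$ be generated by $\theta$ and $\xi_1,\dots,\xi_k$, and let $M_k=\mathbb E[\hat z\mid\mathcal F_k]$. Then $M_k=v(x_k)$ for a bounded function $v$ that depends on $X_{<k}$ and $\theta_{>k}$, but not on $\theta_k$. Set $u(m)=\mathbb E_\xi\,v(m+\xi)$, and let $J_k$ be the Jacobian of $u$ at $m=X_{<k}\theta_k$. Since $J_k=\mathbb E_\xi[v(m+\xi)\xi^\top]$, we have
$$\operatorname{tr}J_k=\mathbb E[\langle\hat z,\xi_k\rangle\mid\mathcal F_{k-1}],\qquad\mathbb E\|J_k\|_F^2\le\mathbb E\|M_k-M_{k-1}\|^2,\tag{7}$$
the latter by Bessel's inequality.

Condition on $X_{<k}$ and on all $\theta_j$ with $j\ne k$. Then $m$ is Gaussian on a subspace of dimension $r=\min(k-1,n)$. Choose orthonormal coordinates whose first $r$ axes are its principal axes. We have the identity
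$$\Big(\sum_{i\le r}\partial_iu_i\Big)^2-\sum_{i,j\le r}\partial_iu_j\,\partial_ju_i=\sum_{i,j\le r}\partial_i\big(u_i\,\partial_ju_j-u_j\,\partial_ju_i\big).\tag{8}$$
The function $u$ and its first two derivatives are bounded in terms of $n$ and $\sup\|\hat z\|$. By Gaussian integration by parts, the conditional mean of (8) is $O(\min\{1,1/(\ell_ks)\})$, where $s$ is the least nonzero singular value of $X_{<k}$. The law of $s$ depends only on the earlier scales. By dominated convergence, we can choose $\ell_k$ so that the mean of (8) is at most $\varepsilon$ for every column $\hat z$. For $k=1$ the sums are empty and no choice is needed.

Split $\operatorname{tr}J_k$ into $\sum_{i\le r}\partial_iu_i$ and the remaining $n-r$ diagonal entries. This makes $c_k=(n-k+1)_++1$ terms. Cauchy–Schwarz and (8) give
$$\mathbb E(\operatorname{tr}J_k)^2\le c_k\big(\mathbb E\|J_k\|_F^2+\varepsilon\big).$$
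Let $a$ be the column of $Q$ corresponding to $\hat z$, which is $\mathcal F_0$-measurable. By (7) and the orthogonality of martingale increments,
$$\mathbb E\|\hat z-Ga\|^2\ge n+\sum_k\mathbb E\Big[\frac{(\operatorname{tr}J_k)^2}{c_k}-2a_k\operatorname{tr}J_k\Big]-d\varepsilon\ge n-\sum_kc_k\,\mathbb Ea_k^2-d\varepsilon .$$
Sum over columns, use that the rows of $Q$ are unit vectors, and let $\varepsilon\to0$:
$$V\ge1-\frac1{nd}\sum_kc_k=\Phi-\frac p{2nd}-\frac1n\ge\Phi-\frac3{2n}.$$

**Second lower bound.** Restrict $T$ to the group of upper triangular matrices with positive diagonal. This group is solvable, hence amenable: its bounded functions admit a positive, right-invariant linear functional $\mathfrak m$ with $\mathfrak m(1)=1$. Write $\langle h,h'\rangle=\mathfrak m(h\cdot h')$, with the corresponding seminorm.

For $i\le j$, put $D_{ij}=D_{ji}=D_{E_{ij}}$. If all iterated derivatives of $h$ are bounded, its difference quotients converge uniformly, and so $\mathfrak m(D_{ij}h)=0$. The $D_{ij}$ are therefore skew-adjoint on such functions. By Lemma B.1, these include $F$ and its derivatives.

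For $i<j$, the commutator $[D_{ki},D_{kj}]$ equals $D_{ij}$ if $i\le k\le j$, and vanishes otherwise. Hence
$$\langle D_{ki}f_i,D_{kj}f_j\rangle-\langle D_{kj}f_i,D_{ki}f_j\rangle=\mathbf 1\{i\le k\le j\}\langle D_{ij}f_i,f_j\rangle.\tag{9}$$
Consider the following sum of squares, with all indices in $\{1,\dots,d\}$:
$$\sum_k\Big(\Big\|\sum_{i\ge k-1}D_{ki}f_i\Big\|^2+\sum_{k-1\le i<j}\|D_{kj}f_i-D_{ki}f_j\|^2\Big)\ge0 .$$
On expansion, each term $\|D_{ki}f_j\|^2$ occurs at most once. The cross terms are twice the left side of (9), and each pair $i<j$ contributes for exactly two values of $k$, namely $i$ and $i+1$. Thus
$$\frac12\sum_{k,i,j}\|D_{ki}f_j\|^2+2\sum_{i<j}\langle D_{ij}f_i,f_j\rangle\ge0.\tag{10}$$

By (1), $\tau_{ij}=D_{ij}F+E_{ij}F$ for $i\le j$. Since $\langle D_{ii}f_i,f_i\rangle=0$, expanding shows that $\mathfrak m(\mathcal E)$ is the left side of (10) plus $\sum_k(k-\frac12)\|f_k\|^2$. Applying $\mathfrak m$ to (2) gives
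$$d\,\sup_\Sigma\mathcal R_A\ge\sum_k\Big(\|f_k-q_k\|^2+\frac{k-\frac12}{n+2}\|f_k\|^2\Big)\ge\sum_k\frac{k-\frac12}{n+k+\frac32}\ge\frac{d^2}{2n+2d+3}.$$

**Combining the bounds.** If $d\ge\sqrt n$, then $\frac3{2n}\le\frac3{\sqrt n}\Phi$, and we use the first bound. If $d<\sqrt n$, the second bound is at least $\Phi\,(1-\frac{2d+3}{2n})\ge\Phi\,(1-3/\sqrt n)$. ∎

### A.6 Proof of Corollary 4.5

Let $\hat Z_S$ and $\hat Z_T$ be the whitened batches, so that $\hat Z^\top\hat Z=nI$ for each. When $n\ge2d+2$, the bound in Proposition 4.1 is at most $9d\|\beta\|^2/n$. Since
$$\hat\beta-\beta=\hat Z_S^\top\big((Z_S-\hat Z_S)\beta+\eta\big)/n_S,$$
we get $\mathbb E\|\hat\beta-\beta\|^2\le(9\|\beta\|^2+\mathbb E\eta^2)\,d/n_S$. Finally,
$$\tfrac1{n_T}\|\hat Z_T\hat\beta-Z_T\beta\|^2\le2\|\hat\beta-\beta\|^2+\tfrac2{n_T}\|(\hat Z_T-Z_T)\beta\|^2,$$
and taking expectations completes the proof. ∎

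## B Technical Lemma

**Lemma B.1 (Information inequality).** *If $\hat Z$ is bounded, then $F$ is smooth and each iterated derivative $D_{Y_1}\cdots D_{Y_m}F$ is bounded. Moreover, (1) and (2) hold with*
$$\tau_{ij}=-\tfrac1n\,\mathbb E_T\big[\omega_{ij}\,G^\top(\hat Z-GF)\big],\qquad\omega=G^\top G-nI .$$

*Proof.* The density of $X$ is proportional to $|\det T|^n\exp(-\|XT\|_F^2/2)$, so its score in direction $Y$ is $-\operatorname{tr}(\omega Y)$. Differentiating under the integral shows that each iterated derivative of $F$ has the form $\mathbb E_T[P(G)\hat Z]$ for a matrix $P$ of polynomials. It is therefore bounded. In particular,
$$nD_YF=nY^\top F-\mathbb E_T[\operatorname{tr}(\omega Y)\,G^\top\hat Z].$$
Write $\hat Z=GF+(\hat Z-GF)$ and use $\mathbb E[\operatorname{tr}(\omega Y)\,G^\top G]=n(Y+Y^\top)$. This gives (1).

The residual $\hat Z-GF$ is orthogonal in $L^2$ to $GM$ for every constant matrix $M$. Hence
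$$\mathbb E\|\hat Z-GQ\|_F^2=n\|F-Q\|_F^2+\mathbb E\|\hat Z-GF\|_F^2 .$$
Fix a column $e$ of the residual. Let $\alpha_{ij}\in\mathbb R^d$ be the same column of $\tau_{ij}$, and set
$$W=\sum_{i,j}\|\alpha_{ij}\|^2,\qquad t=\sum_{i,j}\omega_{ij}\,G\alpha_{ij}.$$
Then $\mathbb E\langle t,e\rangle=-nW$, and the coordinates of $t$ are
$$t_a=\sum_{b=1}^n\sum_{i,j,l}\alpha_{ij,l}\,\big(G_{bi}G_{bj}-\mathbf 1\{i=j\}\big)G_{al}.$$
Each term with $b\ne a$ has second moment $2W$. The term with $b=a$ is a third-degree Hermite polynomial, with second moment at most $3!\,W$, plus $(Gv)_a$ for a fixed vector $v$ that does not depend on $a$. Terms with different $b$ are orthogonal, so
$$\mathbb E\|t-Gv\|^2\le n\big(2(n-1)+6\big)W=2n(n+2)W.$$
Since $\mathbb E\langle Gv,e\rangle=0$, Cauchy–Schwarz gives $\mathbb E\|e\|^2\ge nW/(2(n+2))$. Summing over columns and dividing by $n$ proves (2). ∎
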